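# Sharp Step Sizes for Proximal Network Slimming with Nesterov Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal network slimming (NS) prunes the channels of a convolutional neural network (CNN) during training. Bui et al. proved that its bounded runs converge when the proximal parameter $\alpha$, the reciprocal of the step size, exceeds the Lipschitz constant $L$ of the loss gradient. Their theorem does not cover the Nesterov momentum used in their experiments. For every momentum $m\in[0,1)$, we determine exactly which $\alpha$ guarantee convergence on all $L$-smooth definable losses:
$$\alpha>\frac{(1+2m)L}{2(1+m)}\quad\text{and}\quad\alpha\ge\frac{L}{4(1-m)}.$$
We then show that no single definable loss needs the order $1/(1-m)$, which earlier guarantees also impose. For each such loss there is a constant $\kappa$ such that $\alpha>\kappa L/\sqrt{1-m}$ suffices. A one-dimensional double well shows that the exponent $1/2$ is optimal. The main tool is a new error bound for the trapezoidal rule along arbitrary polygons.

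## 1 Introduction

Large CNNs are expensive to store and evaluate, and removing whole channels reduces both costs. NS [2] selects channels by placing an $\ell_1$ penalty on the scaling factors of the batch normalization layers. Bui et al. [1] replaced its subgradient steps by proximal alternating linearized minimization (PALM) [3]. Under a Kurdyka–Łojasiewicz (KL) assumption, they showed that bounded runs converge to a critical point when $\alpha>L$.

That theorem concerns the method without momentum, whereas the networks in [1] are trained with Nesterov momentum $m=0.9$. Existing nonconvex theory handles momentum by shrinking the step in proportion to $1-m$. The effective step $1/(\alpha(1-m))$, which measures progress along a constant slope, then remains $O(1/L)$, as it is without momentum.

In this paper, we strengthen the theorem of [1] in two stages. First, we find the exact range of $\alpha$ for every $m$. Second, we prove that on any fixed definable loss the step need only shrink like $\sqrt{1-m}$, so the effective step may grow without bound as $m\to1$. Both results hold for all regularization and penalty parameters, need no restart or line search, and are matched by counterexamples.

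## 2 Related Works

Ochs et al. [4] proved convergence of a proximal heavy-ball method for $\alpha>L/(2(1-m))$. For a block with convex nonsmooth part and Nesterov extrapolation, the inertial PALM of Pock and Sabach [5] requires $\alpha>(1+2m)L/(2(1-m))$. In particular, the bound $\alpha>L/2$ at $m=0$ is known. Wen et al. [6] treated one block with curvature bounded below by $-\ell$. In our notation they require $\alpha\ge L$ and $\alpha>\ell m^2/(1-m^2)$. Josz et al. [7] allowed any momentum on semialgebraic functions, for sufficiently small steps. Li and Lin [8] kept steps of order $1/L$ by adding a monitoring step. Recent work on PALM relaxes the order of the block updates [9]. For the unmodified iteration on general nonconvex definable losses, we know of no earlier guarantee with $\alpha=o(L/(1-m))$.

Several of our tools have precedents. Frequency-domain analysis of first-order methods follows Lessard et al. [10], and optimizing an auxiliary point between two quadratic bounds underlies the interpolation inequalities of [11]. Goujaud et al. [12] mapped convergence and cycling regions numerically for convex problems. Our polygon example adapts the heavy-ball construction of [13]. The quasi-convex decomposition is due to Kurdyka and Parusiński [14], and Lai and Song [15] used such cells to study subgradient methods with vanishing steps. The finite-difference identities in Appendix A.3 are of the classical Gregory type.

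## 3 Proposed Algorithm

### 3.1 Model

Let $\gamma$ collect the scaling factors and $W$ the remaining weights. Write $X=(W,\gamma)\in\mathbb R^d$, and let $f(X)$ be the training loss, denoted $\tilde{\mathcal L}$ in [1]. With an auxiliary vector $\xi$ and parameters $\lambda,\beta>0$, proximal NS minimizes
$$F(Z)=f(W,\gamma)+\lambda\|\xi\|_1+\frac\beta2\|\gamma-\xi\|^2,\qquad Z=(W,\gamma,\xi).$$

### 3.2 Numerical Optimization

Momentum enters by centering the prox-linear $(W,\gamma)$-subproblem of [1] at an extrapolated point. Below, $\mathcal S$ is soft thresholding.

> **Algorithm 1.** Given $\alpha>0$, $m\in[0,1)$ and $X^0,X^1,\xi^1$, repeat for $t\ge1$:
> 1. $Y^t=(Y^t_W,Y^t_\gamma)=X^t+m(X^t-X^{t-1})$.
> 2. $W^{t+1}=Y_W^t-\frac1\alpha\nabla_Wf(Y^t)$.
> 3. $\gamma^{t+1}=\frac{1}{\alpha+\beta}\big(\alpha Y_\gamma^t+\beta\xi^t-\nabla_\gamma f(Y^t)\big)$.
> 4. $\xi^{t+1}=\mathcal S\big(\frac{\alpha\xi^t+\beta\gamma^{t+1}}{\alpha+\beta},\frac\lambda{\alpha+\beta}\big)$.

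The case $m=0$ is the algorithm analyzed in [1]. A run *starts from rest* if $X^0=X^1$.

## 4 Convergence Analysis

**Definition 1 ([3]).** $F$ is a *KL function* if for each $\bar Z$ there are a neighborhood $U$, a number $\eta>0$ and a continuous concave $\phi:[0,\eta)\to[0,\infty)$, with $\phi(0)=0$ and a positive continuous derivative on $(0,\eta)$, such that
$$\phi'\big(F(Z)-F(\bar Z)\big)\operatorname{dist}(0,\partial F(Z))\ge1$$
whenever $Z\in U$ and $0<F(Z)-F(\bar Z)<\eta$.

"Definable" refers to an arbitrary fixed o-minimal structure on the real field [16]. Semialgebraic losses are examples, as are losses built from convolutions, batch normalization, softplus and cross-entropy.

**Assumption 1.**

a) $f$ is nonnegative and differentiable.

b) $\nabla f$ is $L$-Lipschitz with $L>0$, and $f+\frac\ell2\|\cdot\|^2$ is convex with $\ell\in[0,L]$.

c) $F$ is a KL function.

*Remark 1.* One may always take $\ell=L$, so (a) and (b) are the hypotheses of [1]. Part (c) holds whenever $f$ is definable [17]. In [1] the KL property is stated for $f$, but the proof applies [3, Theorem 1] to $F$ and therefore needs (c). The two conditions differ. If $H$ is smooth and not KL, then $f=H(W)+\log(1+e^\gamma)$ is KL because it has no critical points, while $F$ is not.

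We say that a run has **property (C)** if

- $\sum_t\|Z^{t+1}-Z^t\|^2<\infty$ and $F(Z^t)$ converges, and
- either $\|Z^t\|\to\infty$, or $\sum_t\|Z^{t+1}-Z^t\|<\infty$ and $Z^t$ converges to a critical point of $F$.

Thus a bounded run with property (C) converges. If $F$ is coercive, as it is with weight decay, boundedness is automatic. Set
$$\alpha_1=\frac{(1+2m)L}{2(1+m)},\qquad\alpha_2=\frac{L\ell}{2(1-m)(L+\ell)}.$$

**Theorem 1.** *Under Assumption 1, every run with $\alpha>\max\{\alpha_1,\alpha_2\}$ has property (C). If $f$ is definable, it suffices that $\alpha>\alpha_1$ and $\alpha\ge\alpha_2$.*

**Theorem 2.** *Let $f$ be definable and satisfy Assumption 1(a)–(b). There is a constant $\kappa$, depending only on $f$ and $L$, such that for all $m\in[0,1)$ and $\lambda,\beta>0$, every run with*
$$\alpha>\frac{\kappa L}{\sqrt{1-m}}$$
*has property (C).*

**Theorem 3.** *Let $\lambda,\beta>0$ be arbitrary.*

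*a) If $\alpha\le\alpha_1$ or $\alpha<\alpha_2$, some semialgebraic loss satisfying Assumption 1 has a bounded, nonconvergent run starting from rest.*

*b) There are one semialgebraic loss satisfying Assumption 1, momenta $m_k\to1$, and parameters $\alpha^{(k)}\sim\frac13(1-m_k)^{-1/2}$, such that each pair $(m_k,\alpha^{(k)})$ has a bounded, nonconvergent run starting from rest.*

The loss in part (a) depends on $m$, which is why it is compatible with Theorem 2. All proofs are in the appendix.

## 5 Numerical Comparison

Table 1 evaluates the bounds above. It involves no training experiments.

**Table 1.** Threshold for $\alpha/L$ when $\ell=L$.

| Result | $m=0$ | $m=0.5$ | $m=0.9$ | $m=0.99$ | $m\to1$ |
|---|---|---|---|---|---|
| Proximal NS [1] | 1 | – | – | – | – |
| Inertial PALM [5] | 0.5 | 2 | 14 | 149 | $\frac{3}{2(1-m)}$ |
| One block [6] | 1 | 1 | 4.26 | 49.3 | $\frac1{2(1-m)}$ |
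| Theorem 1 (exact) | 0.5 | 2/3 | 2.5 | 25 | $\frac1{4(1-m)}$ |
| Theorem 2 (fixed loss) | $\kappa$ | $1.41\kappa$ | $3.16\kappa$ | $10\kappa$ | $\frac{\kappa}{\sqrt{1-m}}$ |

The number $\alpha_1$ is the stability threshold of the quadratic $\frac L2W^2$. Since $\alpha_2\le\alpha_1$ for $m\le(1+\sqrt{17})/8\approx0.64$, nonconvexity costs nothing in that range.

## 6 Conclusion

We found the exact step-size range of proximal NS with Nesterov momentum over all smooth definable losses, and the optimal order $\sqrt{1-m}$ for a fixed one. As in [1], the analysis uses exact gradients of a smooth loss. The constant $\kappa$ depends on the dimension and on o-minimal finiteness bounds, and it is not explicit. Estimating it for specific architectures remains open.

## A Appendix

### A.1 Preliminaries

We use two facts about definable families.

**(O1)** [16] The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.

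**(O2)** [14] For a definable family of subsets of $\mathbb R^d$, there are $N_0,M_0\ge1$ such that each member is a union of at most $N_0$ cells with this property: any two points $x,x'$ of a cell are joined inside it by a path of length at most $M_0\|x-x'\|$.

We identify a vector $\gamma$ with $(0,\gamma)\in\mathbb R^d$ and write
$$a_t=X^t-X^{t-1},\quad b_t=\gamma^t-\gamma^{t-1},\quad\zeta_t=\xi^t-\xi^{t-1},\quad g_t=\nabla f(Y^t),$$
$$d_t=\|Z^t-Z^{t-1}\|,\quad\delta_t^2=d_{t-1}^2+d_t^2+d_{t+1}^2,\quad R_t=F(Z^t)-f(X^t).$$
Positive constants $c,C$ may change between lines and never depend on time indices.

**Lemma 1 (Basic relations and relative error).** *Let $e_t=\gamma^{t+1}-\xi^t$, $G_t=g_{t-1}-g_t$ and $p_t=(1+m)a_t-a_{t+1}-ma_{t-1}$. For $t\ge3$,*
$$g_t=-\alpha(a_{t+1}-ma_t)-\beta e_t,\qquad G_t=-\alpha p_t+\beta(b_{t+1}-\zeta_t),\tag{1}$$
$$R_{t+1}-R_t\le\beta\langle e_t,a_{t+1}\rangle-\tfrac\beta2\|b_{t+1}\|^2-\big(\alpha+\tfrac\beta2\big)\|\zeta_{t+1}\|^2,\tag{2}$$
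$$\tfrac\alpha2\big(\|\zeta_t\|^2-\|\zeta_{t-1}\|^2\big)\le\beta\big(\langle b_t,\zeta_t\rangle-\|\zeta_t\|^2\big),\tag{3}$$
$$\operatorname{dist}(0,\partial F(Z^t))\le C\delta_t.\tag{4}$$

*Proof.* Steps 2 and 3 give (1). The update of $\gamma$ changes $R$ by exactly the first two terms on the right of (2). The point $\xi^{t+1}$ minimizes the $(\alpha+\beta)$-strongly convex function
$$\lambda\|\xi\|_1+\tfrac\beta2\|\gamma^{t+1}-\xi\|^2+\tfrac\alpha2\|\xi-\xi^t\|^2,$$
and comparison with $\xi^t$ gives the last term.

Soft thresholding is firmly nonexpansive, so $(\alpha+\beta)\|\zeta_t\|^2\le\langle\alpha\zeta_{t-1}+\beta b_t,\zeta_t\rangle$. This implies (3). Finally, (4) follows from $-\alpha\zeta_t\in\partial_\xi F(Z^t)$ and
$$\nabla_XF(Z^t)=\nabla f(X^t)-g_t-\alpha(a_{t+1}-ma_t)-\beta b_{t+1}.\qquad\square$$

With momentum, $F(Z^t)$ need not decrease. A tail estimate replaces monotonicity.

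**Lemma 2.** *Under Assumption 1, suppose that $F(Z^t)\to F^*$ and, for $t\ge3$,*
$$S_t:=\sum_{j\ge t-1}d_j^2\le C\big(F(Z^t)-F^*\big)_++C\delta_t^2.\tag{5}$$
*Then the run has property (C).*

*Proof.* Unless $\|Z^t\|\to\infty$, there is a cluster point $Z^*$. It satisfies $F(Z^*)=F^*$ and is critical by (4). We may assume that all $S_t>0$. Take $U,\phi$ from Definition 1 at $Z^*$, and fix one $C$ valid in (4) and (5).

Let $t$ be large with $Z^t\in U$. Either $S_t\le2C\delta_t^2$, or $F(Z^t)-F^*\ge S_t/(2C)$. In the second case, the KL inequality and concavity give $C\delta_t\phi'(S_t/(2C))\ge1$. In both cases $\psi'(S_t)\delta_t\ge1$, where
$$\psi(S)=2\sqrt{2CS}+2C^2\phi\big(S/(2C)\big).$$
Since $\psi$ is concave and $\delta_t^2=S_t-S_{t+3}$,
$$d_{t+1}\le\delta_t\le\psi(S_t)-\psi(S_{t+3}).$$
Choose a large $t_0$ such that the closed ball of radius $3\psi(S_{t_0})$ about $Z^{t_0}$ lies in $U$. By induction the run stays in this ball, and its remaining length is at most $3\psi(S_{t_0})$. $\square$

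### A.2 Sufficient Decrease for Smooth Losses

**Lemma 3.** *Let $\alpha>\alpha_1$ and $\varepsilon:=(1-m)(\alpha-\alpha_2)\ge0$. Put*
$$D_j=\varepsilon\|a_j\|^2+\|a_{j+1}-a_j\|^2+\|\zeta_j\|^2.$$
*Then $\sum D_j<\infty$. If also $\sum d_j^2<\infty$, then $F(Z^t)$ has a limit $F^*$, and for $t\ge3$,*
$$c\sum_{j\ge t}D_j\le F(Z^t)-F^*+C\delta_t^2.\tag{6}$$

*Proof.* **Step 1: an energy.** Let $\theta=L/(L+\ell)\in[\frac12,1]$ and $\tau=\theta(1-\alpha/L)_+$. Let $\mu=m-\theta$ if $\alpha\ge L$ and $m>\theta$, and let $\mu=0$ otherwise. Define
$$w_t=-ma_t+\theta a_{t+1}+\tau p_t,\qquad U_t=X^t-w_t,$$
$$V_t=f(U_t)+\langle g_{t-1},w_t\rangle+R_t+\tfrac{\mu\alpha}2\|\zeta_{t-1}\|^2.$$
Smoothness gives $|V_t-F(Z^t)|\le C\delta_t^2$. The upper and lower quadratic bounds for $f$ at $Y^t$ give
$$f(U_{t+1})-f(U_t)\le\langle g_t,U_{t+1}-U_t\rangle+\tfrac L2\|U_{t+1}-Y^t\|^2+\tfrac\ell2\|U_t-Y^t\|^2.\tag{7}$$
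Combining this with (1)–(3) yields
$$V_{t+1}-V_t\le A_t+\beta B_t-\alpha\|\zeta_{t+1}\|^2,\tag{8}$$
where
$$A_t=-\alpha\langle a_{t+1}-ma_t,a_{t+1}\rangle+\alpha\langle p_t,w_t\rangle+\tfrac L2\|a_{t+1}-ma_t-w_{t+1}\|^2+\tfrac\ell2\|ma_t+w_t\|^2,$$
$$B_t=-\langle b_{t+1}-\zeta_t,w_t\rangle-\tfrac12\|b_{t+1}\|^2-\tfrac12\|\zeta_{t+1}\|^2+\mu\big(\langle b_t,\zeta_t\rangle-\|\zeta_t\|^2\big).$$

We estimate the sums of these forms over square-summable sequences on $\mathbb Z$ by Parseval's identity. The forward shift becomes multiplication by $z=e^{i\omega}$. Put $s=1-\cos\omega\in[0,2]$. The filters $p_t$ and $w_t$ have symbols
$$P=1+m-z-m\bar z,\qquad w=-m+\theta z+\tau P,$$
and
$$\operatorname{Re}P=(1+m)s,\quad\operatorname{Re}(P\bar z)=(3m-1)s-2ms^2,\quad|P|^2=2(1-m)^2s+4ms^2.$$

**Step 2: the form $A$.** Its symbol is $\hat A(w)$, where for $u\in\mathbb C$
$$\hat A(u)=-\alpha(1-m+ms)+\alpha\operatorname{Re}(P\bar u)+\tfrac L2|1-m\bar z-u|^2+\tfrac\ell2|m+u|^2.$$
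Substitution gives
$$\hat A(-m+\theta z)=-\varepsilon-\alpha ms-(\alpha-L)\Big[(1-\theta)m(1+m)s+\tfrac\theta2|P|^2\Big].$$
If $\alpha\ge L$, then $\tau=0$, so $\hat A(w)\le-\varepsilon-\alpha ms$. Note that $\varepsilon>0$ when $m=0$.

If $\alpha<L$, then $w$ minimizes $\hat A$ over $\mathbb C$, and
$$\hat A(w)=\hat A(-m+\theta z)-\tfrac{L+\ell}2\tau^2|P|^2.$$
This is a quadratic in $s$ with leading coefficient $2m\theta\alpha(L-\alpha)/L\ge0$, so it lies below its chord on $[0,2]$. At $s=0$ it equals $-\varepsilon$. At $s=2$ it is at most
$$\hat A(-m)=-(1+m)(1+2m)(\alpha-\alpha_1)<0.$$
In both cases, $\hat A(w)\le-c(\varepsilon+s)$ on $[0,2]$.

**Step 3: the form $B$.** By Young's inequality in $\zeta$, this form is nonpositive provided that
$$|w+\mu|^2\le1+2\operatorname{Re}(z\bar w).$$
If $\mu>0$, this reads $2\theta^2s\le1+2\theta-2m+2ms$. It holds because $\frac12\le\theta<m<1$.

If $\mu=0$, it reads $|w-z|^2\le2$. The triangle inequality gives
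$$|w-z|\le\max\{m+1-\theta,\ 1-\theta-m+2\tau(1+m)\}.$$
The second entry is at most $1$, since $\alpha>\alpha_1$ implies $2\tau(1+m)\le\theta$. The first is at most $1$ if $m\le\theta$. Otherwise $\alpha<L$, and $\alpha\ge\alpha_2$ gives $1-\theta\le2(1-m)$. Hence $m+1-\theta\le1+\frac{1-\theta}2\le\frac54<\sqrt2$.

Now suppose that $\sum d_j^2<\infty$. Set the increments with index below $t-1$ equal to zero. The terms $A_j,B_j$ with $j\ge t$ are unchanged, and those with $j<t$ total $O(\delta_t^2)$. Steps 2 and 3 therefore give
$$\sum_{j\ge t}\big(A_j+\beta B_j-\alpha\|\zeta_{j+1}\|^2\big)\le C\delta_t^2-c\sum_{j\ge t}D_j.\tag{9}$$
The right side of (8) is summable and $V_t$ is bounded below. So $V_t$ and $F(Z^t)$ converge to the same limit, and (6) follows.

**Step 4: summability.** For an arbitrary run, fix $T\ge4$. Modify the steps $t>T$ by freezing $\xi$ and replacing $f$ with
$$\tilde f(x)=f(Y^T)+\langle g_T,x-Y^T\rangle+\tfrac L2\|x-Y^T\|^2\ge f(x)\ge0.$$
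Use $\tilde f(U_t)$ in $V_t$ for $t>T$. Relations (1)–(3) still hold. So does (7), including at $t=T$, because $\tilde f$ is the upper bound used there. Thus (8) holds for the modified run.

For $j\ge T+2$, each coordinate of its increments satisfies
$$a_{j+1}=\varrho\big((1+m)a_j-ma_{j-1}\big),\qquad\varrho\in\Big\{\tfrac{\alpha-L}{\alpha},\tfrac{\alpha-L}{\alpha+\beta}\Big\}\subset\Big(-\tfrac1{1+2m},1\Big).$$
The characteristic polynomial is positive at $\pm1$, and its constant term has modulus below $1$. Both roots thus lie in the open unit disc. The modified run converges geometrically, and $\lim V_t\ge0$.

Applying (8) and (9) with $t=3$ gives $c\sum_{j=3}^TD_j\le V_3+C\delta_3^2$. These quantities belong to the original run, and $T$ is arbitrary. $\square$

### A.3 The Trapezoidal Rule for Definable Functions

For a polygon $y_0,\dots,y_N$ with edges $v_j=y_{j+1}-y_j$, put
$$\mathcal T=\|v_0\|^2+\sum_{j=0}^{N-2}\big(\|v_j\|+\|v_{j+1}\|\big)\|v_{j+1}-v_j\|.$$
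Note that $\max_j\|v_j\|^2\le\mathcal T$.

**Proposition 1.** *If $f$ is definable and $\nabla f$ is $L$-Lipschitz, there is a constant $C_f$ such that every polygon satisfies*
$$\Big|f(y_N)-f(y_0)-\sum_{j<N}\tfrac12\langle\nabla f(y_j)+\nabla f(y_{j+1}),v_j\rangle\Big|\le C_fL\,\mathcal T.$$

Smoothness alone gives the order $L\sum\|v_j\|^2$. For a definable function, the error accumulates only as the edges change.

We normalize $L=1$ and write $\Delta_vf(x)=f(x+v)-f(x)$. For a polynomial $p$, the expression $p(\Delta_v)f(x)$ is a fixed linear combination of the values $f(x+iv)$. Its gradient in $(x,v)$ is therefore Lipschitz, with components
$$p(\Delta_v)\nabla f(x)\quad\text{and}\quad(1+\Delta_v)p'(\Delta_v)\nabla f(x).\tag{10}$$
In this subsection, constants depend only on $f$ and $p$.

**Lemma 4.** *If $p$ vanishes to order at least $8$ at $0$, then for every polygon and every $h\in(0,1]$,*
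$$\sum_{j<N}|p(\Delta_{hv_j})f(y_j)|\le Ch^2\mathcal T.$$

*Proof.* **Step 1: blocks.** Split the indices into consecutive blocks. A block starting at $i$ contains all $j\ge i$ with $\sum_{i\le l<j}\|v_{l+1}-v_l\|\le\|v_i\|/2$. Each block except the last contributes at least $\|v_i\|^2/4$ to the sum defining $\mathcal T$. So the numbers $\|v_i\|^2$ over all blocks total at most $5\mathcal T$, and it suffices to bound each block's sum by $Ch^2\|v_i\|^2$. This is trivial if $v_i=0$.

Otherwise set $r=h\|v_i\|$ and
$$f_r(x)=r^{-2}f(rx),\quad x_j=y_j/r,\quad u_j=v_j/\|v_i\|,\quad J(x,u)=p(\Delta_u)f_r(x).$$
The functions $f_r$ form a definable family with $1$-Lipschitz gradients. Within the block, $x_{j+1}-x_j=u_j/h$ and $\frac12\le\|u_j\|\le\frac32$, and the total variation of $u_j$ is at most $\frac12$. We must show that $\sum_j|J(x_j,u_j)|\le C$.

Each term is bounded, since $p(\Delta_u)$ contains a second difference. Summing over $H=1,2,4,\dots$, it is enough to prove, for a fixed $M$ and all integers $H\ge1$, that
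$$\#\{j:|J(x_j,u_j)|>MH^{-6}\}\le CH^5.\tag{11}$$

**Step 2: lines.** Fix $e$ with $\frac12\le\|e\|\le\frac32$ and a line $s\mapsto x+se$. Along it, $J(\cdot,e)=\Delta_1^8\varphi$ for a function $\varphi(s)$ with $C$-Lipschitz derivative. By (10), each component of the full gradient $\nabla J(\cdot,e)$ is $\Delta_1^7\chi$ for a $C$-Lipschitz function $\chi$. Now
$$\Delta_H^8\varphi(s)=\sum_{0\le i_1,\dots,i_8<H}\Delta_1^8\varphi(s+i_1+\dots+i_8),\qquad|\Delta_H^8\varphi|\le CH^2.$$
On an interval where $\Delta_1^8\varphi$ does not vanish, its sign is constant. Hence, for a large fixed $C_0$, the bound $|\Delta_1^8\varphi|>C_0H^{-6}$ cannot hold throughout an interval of length $8H$. The same is true of $\Delta_1^7\chi$, because $|\Delta_H^7\chi|\le CH$.

By (O1), each of these $2d+1$ exceptional sets has a bounded number of components, uniformly in $r,x,e,H$. So there is $C_1\ge1$ such that every parameter interval of length $C_1H$ contains a point $\bar x$ outside all of them. Since $\nabla J$ is Lipschitz, there is a fixed $M$ with
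$$|J(x',u)|\le MH^{-6}\quad\text{whenever }\|x'-\bar x\|\le H^{-3},\ \|u-e\|\le H^{-3}.\tag{12}$$

**Step 3: cells.** Let $E$ be the set of $x$ such that $|J(x,u)|>MH^{-6}$ for some $u$ with $\|u-e\|\le H^{-3}$. Write $x=se+x^\perp$ with $x^\perp\perp e$. Consider a path in $E$ on which $x^\perp$ stays within $H^{-3}$ of its initial value. By (12) and the intermediate value theorem, $s$ changes by at most $C_1H$ along it.

The images of the sets $E$ under all linear maps form one definable family. Take $N_0,M_0$ from (O2) for this family, and put $C_2=2C_1M_0$. Decompose $E$ into cells in the coordinates
$$\sigma=s/(C_2H),\qquad\pi=H^3x^\perp.$$
In these coordinates, a path in $E$ of length at most $1$ changes $\sigma$ by at most $1/(2M_0)$. A path of length $\Lambda$ therefore changes it by at most $(\Lambda+1)/(2M_0)$. For two points of one cell, this gives
$$|\sigma-\sigma'|\le\tfrac12\big(|\sigma-\sigma'|+\|\pi-\pi'\|+1\big),$$
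that is,
$$|s-s'|\le C_2H\big(1+H^3\|x^\perp-x'^\perp\|\big).\tag{13}$$

**Step 4: counting.** Put $\eta=1/(4C_2H^4)\le\min\{\frac18,H^{-3}\}$. Split the block into at most $CH^4$ consecutive pieces, on each of which $u_j$ stays within $\eta$ of its first value $e$. Every index of a piece that is counted in (11) has $x_j\in E$.

Let $j<j'$ be indices of one piece whose points lie in one cell, and put $n=(j'-j)/h$. Then $\|x_{j'}-x_j-ne\|\le n\eta$, so (13) yields
$$\tfrac34n\le C_2H+\tfrac14n.$$
Thus $j'-j\le n\le2C_2H$. Each piece contributes at most $N_0(2C_2H+1)$ indices, which proves (11). $\square$

*Proof of Proposition 1.* Let $q(u)$ be the Taylor polynomial of degree $7$ of $\log(1+u)$. Then $p(u)=2q(u)-q(2u+u^2)$ vanishes to order $8$. We have $\Delta_{2v}=2\Delta_v+\Delta_v^2$ and $2^iq(\Delta_{v/2^i})f(x)\to\langle\nabla f(x),v\rangle$. Telescoping gives
$$\rho(x,v):=\langle\nabla f(x),v\rangle-q(\Delta_v)f(x)=\sum_{i\ge1}2^{i-1}p(\Delta_{v/2^i})f(x).$$
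Lemma 4 with $h=2^{-i}$ now yields $\sum_j|\rho(y_j,v_j)|\le C\mathcal T$.

Next, $u-(1+\frac u2)q(u)=u\,q_1(u)$ for a polynomial $q_1$ divisible by $u^2$. Put $\Psi(x,v)=q_1(\Delta_v)f(x)-\frac12\rho(x,v)$. The trapezoidal error on edge $j$ equals
$$\Psi(y_{j+1},v_j)-\Psi(y_j,v_j)-\rho(y_j,v_j).$$
By (10), $\Psi(x,\cdot)$ has a $C$-Lipschitz gradient and vanishes together with that gradient at $0$. Hence
$$|\Psi(x,v)-\Psi(x,v')|\le C(\|v\|+\|v'\|)\|v-v'\|.$$
Sum over the edges and pair the two $\Psi$ terms at each interior vertex. These pairs and the two end terms total at most $C\mathcal T$. $\square$

### A.4 Sufficient Decrease for Definable Losses

**Lemma 5.** *Let $f$ be definable. There is $\kappa\ge1$, depending only on $f$ and $L$, such that for all $m\in[\frac12,1)$, $\alpha>0$ and $3\le t<T$,*
$$F(Z^{T+1})-F(Z^t)\le C\delta_t^2-\alpha(1-m)\mathcal A^2-\frac\alpha4\mathcal B^2-\alpha\sum_{j=t}^{T+1}\|\zeta_j\|^2+\kappa L\mathcal A\mathcal B,\tag{14}$$
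*where $\mathcal A^2=\sum_{j=t}^{T+1}\|a_j\|^2$ and $\mathcal B^2=\sum_{j=t}^T\|a_{j+1}-a_j\|^2$.*

*Proof.* Write $\approx$ for equality up to $L(\|a_t\|^2+\mathcal A\mathcal B)$ times a constant depending only on $C_f$. For $t\le j\le T+1$ we have $\|a_j\|^2\le\|a_t\|^2+2\mathcal A\mathcal B$.

The polygon $Y^t,\dots,Y^T$ has edges $a_j+m(a_j-a_{j-1})$ for $t<j\le T$, so $\mathcal T\le36(\|a_t\|^2+\mathcal A\mathcal B)$. Proposition 1 gives
$$f(Y^T)-f(Y^t)\approx\sum_{j=t+1}^T\big\langle g_{j-1}-\tfrac12G_j,\ a_j+m(a_j-a_{j-1})\big\rangle.$$
Since $\|G_j\|\le L\|Y^j-Y^{j-1}\|$, we have $\sum\langle G_j,a_j-a_{j-1}\rangle\approx0$. Summation by parts gives
$$\sum_{j=t+1}^T\langle g_{j-1},a_j-a_{j-1}\rangle=\langle g_T,a_T\rangle-\langle g_t,a_t\rangle+\sum_{j=t+1}^T\langle G_j,a_j\rangle.$$
By smoothness, $f(Y^j)-m\langle g_j,a_j\rangle\approx f(X^j)$ for $j=t,T$, and $f(X^{T+1})-f(X^T)\approx\langle g_T,a_{T+1}\rangle$. Therefore
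$$f(X^{T+1})-f(X^t)\approx\sum_{j=t}^T\langle g_j,a_{j+1}\rangle+\big(m-\tfrac12\big)\sum_{j=t+1}^T\langle G_j,a_j\rangle.\tag{15}$$

For the first sum, use (1), (2) and the identity
$$\langle a_{j+1}-ma_j,a_{j+1}\rangle=(1-m)\|a_{j+1}\|^2+\tfrac m2\big(\|a_{j+1}-a_j\|^2+\|a_{j+1}\|^2-\|a_j\|^2\big).$$
They show that this sum plus $R_{T+1}-R_t$ is at most
$$C\delta_t^2-\alpha(1-m)\mathcal A^2-\tfrac{\alpha m}2\big(\mathcal B^2+\|a_{T+1}\|^2\big)-\tfrac\beta2\sum_{j=t+1}^{T+1}\|b_j\|^2-\alpha\sum_{j=t}^{T+1}\|\zeta_j\|^2.\tag{16}$$

For the second sum, (1), (3) and Young's inequality give
$$\begin{aligned}\langle G_j,a_j\rangle\le{}&\tfrac\alpha2\big(\|a_{j+1}\|^2-\|a_j\|^2\big)-\tfrac{\alpha m}2\big(\|a_j\|^2-\|a_{j-1}\|^2\big)\\&+\tfrac\beta2\big(\|b_{j+1}\|^2+\|b_j\|^2\big)-\tfrac\alpha2\big(\|\zeta_j\|^2-\|\zeta_{j-1}\|^2\big).\end{aligned}$$
That sum is thus at most $C\delta_t^2+\frac\alpha2\|a_{T+1}\|^2+\beta\sum_{j=t+1}^{T+1}\|b_j\|^2$. Its coefficient in (15) satisfies $0\le m-\frac12\le\frac12\le m$, so the last two terms are absorbed by (16). This proves (14). $\square$

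### A.5 Proofs of the Theorems

*Proof of Theorem 1.* If $\alpha>\alpha_2$, then $\varepsilon>0$ and $d_j^2\le CD_j$. Lemma 3 gives (5), and Lemma 2 applies.

Now let $f$ be definable and $\alpha=\alpha_2>\alpha_1$. Then $m>\frac12$, because otherwise $\alpha_2\le L/2\le\alpha_1$. Inserting $\kappa L\mathcal A\mathcal B\le\frac{\alpha(1-m)}2\mathcal A^2+C\mathcal B^2$ into (14) gives
$$c\sum_{j=t}^{T+1}d_j^2\le F(Z^t)-F(Z^{T+1})+C\delta_t^2+C\sum_{j\ge t}D_j.$$
Since $F\ge0$ and $\sum D_j<\infty$, we obtain $\sum d_j^2<\infty$. Letting $T\to\infty$ and using (6) gives (5). $\square$

*Proof of Theorem 2.* Take $\kappa$ from Lemma 5. If $m<\frac12$, then $\alpha>L>\max\{\alpha_1,\alpha_2\}$, and Theorem 1 applies. Otherwise, insert
$$\kappa L\mathcal A\mathcal B\le\frac\alpha4\mathcal B^2+\frac{\kappa^2L^2}\alpha\mathcal A^2$$
into (14). Since $\alpha^2(1-m)>\kappa^2L^2$, we get
$$F(Z^{T+1})+c\sum_{j=t}^{T+1}d_j^2\le F(Z^t)+C\delta_t^2.$$
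Hence $\sum d_j^2<\infty$ and $\limsup F(Z^t)\le\liminf F(Z^t)<\infty$. Letting $T\to\infty$ gives (5), and Lemma 2 applies. $\square$

*Proof of Theorem 3.* All losses below are independent of $\gamma$. The pair $(\gamma^t,\xi^t)$ then follows the algorithm with zero loss. It is bounded by Theorem 1, applied with $\ell=0$ and small $L$. Only $W^t$ remains to be considered.

**(a), case $\alpha\le\alpha_1$.** Take $f=\frac{L'}2W^2$ with $L'=2\alpha(1+m)/(1+2m)\le L$. The recursion for $W^t$ has characteristic roots $-1$ and $m/(1+2m)$. From $W^0=W^1=1$, the run is bounded and does not converge.

**(a), case $\alpha<\alpha_2$.** Choose $0<L'<L$ and $0<\ell'<\ell$ with $\alpha(1-m)(1/L'+1/\ell')<\frac12$. Identify $\mathbb R^2$ with $\mathbb C$. For a large integer $K$, put $\omega=2\pi/K$, $z=e^{i\omega}$ and $Q=1+m-m\bar z$. The points $x_t=z^t/Q$ have extrapolations $z^t$. They form a run for a loss $f_0$ if
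$$\nabla f_0(z^t)=\nu z^t,\qquad\nu=\alpha(1-z/Q)=-i\alpha(1-m)\omega+O(\omega^2).$$
Let $\mathcal P$ be the filled regular polygon with vertices $z^j(L'-\nu)/(L'+\ell')$, and set
$$f_0(y)=\tfrac{L'+\ell'}2\operatorname{dist}(y,\mathcal P)^2-\tfrac{\ell'}2|y|^2.$$
This function is semialgebraic and coercive, with curvature in $[-\ell',L']$. Its gradient is $L'y-(L'+\ell')\operatorname{proj}_{\mathcal P}(y)$. So it suffices that $z^t$ projects onto the $t$-th vertex. By the shape of the normal cone, this means
$$\Big|\arg\frac{\ell'+\nu}{L'-\nu}\Big|\le\frac\omega2.$$
The left side is $\alpha(1-m)(1/L'+1/\ell')\omega+O(\omega^2)$, so the condition holds for large $K$.

To enter this cycle from rest, add a coordinate $u$ and take
$$f(y,u)=f_0(y)+\tfrac{L'}2u_+^2+R\,\Xi(y/R,u/R)+\text{const}.$$
Here $\Xi$ is a semialgebraic $C^2$ function with compact support in $\{|u-1|<L'/\alpha\}$. Near $(0,1)$, its gradient is chosen to be $(\alpha(x_1-x_2)-\nabla f_0(x_1),0)$. The added term has Hessian $O(1/R)$, so Assumption 1 holds for large $R$ and a suitable constant.

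From rest at $(x_1,R)$, the first step leads to $(x_2,R(1-L'/\alpha))$. By induction, $u$ never increases and the term $\Xi$ is never met again. The coordinate $u$ is bounded: either it stays nonnegative, or its increments eventually shrink by the factor $m$ at each step. Meanwhile $y$ follows the cycle.

**(b)** Let $f\ge0$ be an even function of one variable with
$$f'(y)=\begin{cases}-2y,&0\le y\le1,\\6y-8,&1\le y\le3/2,\\1,&y\ge3/2.\end{cases}$$
Write $m=1-\eta^2$. The continuous function
$$K=\frac{4\operatorname{arsinh}(\eta/2)}{|\log m|}=\frac2\eta-\frac{13}{12}\eta+O(\eta^3)$$
takes even integer values along a sequence $\eta\to0$. Fix such an $\eta$, so that $m^{K/2}+m^{-K/2}=2+\eta^2$. Define
$$a_t=\frac{m^{t-1-K/2}-1}{\eta^2}\quad(1\le t\le K),\qquad g_0=-2,\qquad g_t=1\quad(0<t<K),$$
and extend them by $a_{t+K}=-a_t$ and $g_{t+K}=-g_t$. Substitution shows that $a_{t+1}=ma_t-g_t$ for all $t$. Moreover,
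$$a_{K/2+1}=0,\qquad a_1=\tfrac12+\tfrac1\eta\sqrt{1+\eta^2/4}.$$
Summing the recursion over $1\le t\le K$ gives
$$\eta^2\sum_{t=1}^Ka_t=2a_1-K-1=\tfrac43\eta+O(\eta^3).$$

Let $x_0=-\frac12\sum_{t=1}^Ka_t$, $x_t=x_{t-1}+a_t$, and $y_t=x_t+ma_t=x_{t+1}+g_t$. Then $x_{t+K}=-x_t$, and
$$y_0=\frac1{3\eta}+O(1),\qquad y_1=\frac4{3\eta}+O(1),\qquad y_{K-1}=\frac2{3\eta}+O(1).$$
Since $a_t$ decreases on $1\le t\le K$, the sequence $y_t$ is concave on $1\le t\le K-1$. For small $\eta$, it therefore exceeds $\frac32y_0$ on that range.

Take $\alpha=y_0\sim\frac13(1-m)^{-1/2}$. Then $f'(y_t/\alpha)=g_t$ for every $t$. Hence $W^t=x_{t+K/2}/\alpha$ is a nonconstant periodic run with $W^0=W^1$. $\square$

## References

1. K. Bui, F. Xue, F. Park, Y. Qi, J. Xin. A proximal algorithm for network slimming. arXiv:2307.00684 (2023).
2. Z. Liu, J. Li, Z. Shen, G. Huang, S. Yan, C. Zhang. Learning efficient convolutional networks through network slimming. ICCV (2017).
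3. J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. 146 (2014).
4. P. Ochs, Y. Chen, T. Brox, T. Pock. iPiano: inertial proximal algorithm for nonconvex optimization. SIAM J. Imaging Sci. 7 (2014).
5. T. Pock, S. Sabach. Inertial proximal alternating linearized minimization (iPALM) for nonconvex and nonsmooth problems. SIAM J. Imaging Sci. 9 (2016).
6. B. Wen, X. Chen, T. K. Pong. Linear convergence of proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. SIAM J. Optim. 27 (2017).
7. C. Josz, L. Lai, X. Li. Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. SIAM J. Optim. 33 (2023).
8. H. Li, Z. Lin. Accelerated proximal gradient methods for nonconvex programming. NIPS (2015).
9. W. Yang. Randomized block and parallel proximal linearization without mandatory sweeps. arXiv:2612.27491 (2026).
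10. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26 (2016).
11. A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim. 27 (2017).
12. B. Goujaud, A. Dieuleveut, A. Taylor. Counter-examples in first-order optimization: a constructive approach. IEEE Control Syst. Lett. 7 (2023).
13. B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023).
14. K. Kurdyka, A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. Adv. Stud. Pure Math. 43 (2006).
15. L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868 (2025).
16. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J. 84 (1996).
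17. J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. SIAM J. Optim. 18 (2007).
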